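# Classification with margin on a given domain: minimax rates depend on the shape of the support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax excess risk of binary classification under Hölder smoothness $\beta>1$ and a margin condition of exponent $\alpha$, for each individual input distribution with a density bounded above and below on a convex body. The result covers every dimension and every $\alpha$. In the plane, the exponent depends on the shape of the body: learning on a disc can be polynomially faster than learning on a square. For $\alpha<1$, the dependence on the input distribution disappears in dimension four and above, and also with three or more classes, even without convexity.

## 1 Introduction

A minimax rate describes the hardest distribution in a class, and the inputs of that distribution may be very unlike those of the problem at hand. In nonparametric regression this matters little, since inputs spread over a cube or over a ball lead to the same exponent. It is natural to ask whether the same is true of classification.

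Here the standard assumptions are smoothness of the regression function and a *margin* condition [8]. If the input density is bounded above and below on a regular subset of $\mathbb R^d$, Audibert and Tsybakov [1] proved that a plug-in classifier attains the rate
$$
n^{-\beta(1+\alpha)/(2\beta+d)}. \tag{1}
$$
Their matching lower bound requires $\alpha\beta\le d$, and uses an input distribution that changes with $n$. It therefore does not identify the best rate for any given input distribution, even the uniform one on a ball. Related lower bounds are known for bandits when $\beta\le1$ [10], and for active learning when $\alpha=1$ [7]. It is also known that smoothness and margin interact. For $\beta>1$, an exponent $\alpha>1$ forbids a change of class inside the support [1, Proposition 3.4], and $\alpha>d$ forces a hard margin [4, Section 2.7], under which rates are exponential [1, 6]. To our knowledge, the optimal rate for a given input distribution has remained open.

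We solve this problem for convex supports. The rate is exponential if $\alpha>1$, and is given by (1) if $\alpha\le1$, with two exceptions. On an interval, $\alpha$ is rounded up to the reciprocal of an integer once $\alpha\beta>1$. On a planar body without a sufficiently sharp tip, any $\alpha\in(1/2+1/\beta,1)$ is rounded up to $5/6$ or to $1$, with an additional logarithm in the latter case. For instance, if $\beta=4$ and $\alpha=7/8$, the minimax risk has order $n^{-3/4}$ on the square and $n^{-4/5}\log n$ on the disc.

The proofs turn on the volume of the sets where a smooth function is small. In singularity theory, the decay of these volumes is known to be stable under analytic perturbations in two variables [5, 9], and unstable in three [12]. Our upper bounds need a stability statement with finite smoothness and a boundary, which we prove directly. Our lower bounds use an instability of the kind found in [12], which a corner already produces in the plane.

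Section 2 defines the problem. Section 3 relates the risk to sublevel sets, estimates their size, and derives the main theorems. Section 4 works out examples, and Section 5 lists what remains open.

**Notation.** The Lebesgue measure of a set $E$ is $|E|$, and $B(x,r)$ is a Euclidean ball. We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. The constant $C$ may depend on the input distribution and on the parameters of the class, but not on $n$. Statements involving $n$ are meant for all sufficiently large $n$.

## 2 Setting

Let $(X,Y)$ take values in $[0,1]^d\times\{\pm1\}$. We call the law $\mu$ of $X$ the *design*, and write $\eta(x)=\mathbb E[Y\mid X=x]$. The excess misclassification risk of a classifier $c$ is
$$
\mathcal E(c)=\int|\eta|\,\mathbb 1\{c\ne\operatorname{sign}\eta\}\,d\mu .
$$

A design is *regular* if it has a density bounded above and below by positive constants on its support $K$, and $|K\cap B(x,r)|\gtrsim r^d$ for all $x\in K$ and $r\le1$. This is the strong density assumption of [1]. A regular design is *convex* if $K$ is a convex body. For convex bodies the volume condition is automatic, as one sees by contracting $K$ towards $x$.

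Fix $\beta>1$, and let $k$ be the largest integer strictly below $\beta$. For $f:\mathbb R^d\to\mathbb R$, let $\|f\|_\beta$ be the maximum of the uniform norms of its derivatives of orders $0,\dots,k$ and the $(\beta-k)$-Hölder seminorms of those of order $k$. Given $\alpha,L,M>0$, let $\mathcal F$ consist of all $\eta:\mathbb R^d\to[-1,1]$ such that $\|\eta\|_\beta\le L$ and
$$
\mu\{0<|\eta|\le s\}\le Ms^\alpha\qquad\text{for all }s>0. \tag{2}
$$
We study
$$
\mathcal R_n(\mu)=\inf_{\widehat c}\ \sup_{\eta\in\mathcal F}\ \mathbb E\,\mathcal E(\widehat c),
$$
where $\widehat c$ is computed from $n$ independent copies of $(X,Y)$. The design is fixed, and the learner may know it. Upper bounds will hold for every $M$. Lower bounds will hold for $M\ge M_0(\mu,\alpha,\beta,L)$, and the constants in their proofs do not depend on $M$. Throughout,
$$
h=n^{-1/(2\beta+d)},\qquad t=h^\beta ,
$$
so that $nt^2h^d=1$ and the rate (1) equals $t^{1+\alpha}$.

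The shape of the support enters through one notion. A convex body $K$ has a *tip of order $p$* if some nonconstant affine function $\ell$ with $\min_K\ell=0$ satisfies
$$
|K\cap\{\ell\le s\}|=O(s^p)\qquad\text{as }s\to0 .
$$
A polytope has a tip of order $d$ at each vertex. Every convex body has a tip of order $(d+1)/2$. Indeed, it lies in a ball that touches it at some point, and a spherical cap of height $s$ has volume of order $s^{(d+1)/2}$. A ball has no tip of larger order.

## 3 Analysis

We first show that the risk is governed by how much mass a smooth function can place within distance $t$ of zero. We then find functions for which this mass is as large as (2) permits, and identify the cases in which it must be smaller.

### 3.1 Risk and sublevel sets

The upper bounds use the following result [1, Theorem 3.2, equation (3.8)]. For a regular design, a local polynomial estimator $\widehat\eta$ with bandwidth $h$ satisfies
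$$
\mathbb P\{|\widehat\eta(x)-\eta(x)|\ge s\}\lesssim\exp(-cs^2/t^2) \tag{3}
$$
for some $c>0$, all $s>0$ and $\mu$-almost all $x$, uniformly over $\|\eta\|_\beta\le L$. The next statement is the peeling argument of [1, Lemma 3.1].

**Proposition 1.** *Let $\mu$ be regular, and let $W(s)=s^\gamma$ with $0<\gamma\le1$, or $W(s)=s\log(e+1/s)$. If*
$$
\sup_{\eta\in\mathcal F}\mu\{0<|\eta|\le s\}\lesssim W(s)\qquad\text{for all }s>0, \tag{4}
$$
*then $\mathcal R_n(\mu)\lesssim tW(t)$.*

*Proof.* The classifier $\operatorname{sign}\widehat\eta$ can be wrong at $x$ only if $|\widehat\eta(x)-\eta(x)|\ge|\eta(x)|$. Split the support into $\{|\eta|\le t\}$ and the sets $\{2^{j-1}t<|\eta|\le2^jt\}$, $j\ge1$. By (3), (4) and $W(2s)\le2W(s)$, the expected excess risk is at most a constant times
$$
tW(t)\Big(1+\sum_{j\ge1}4^j\exp(-c4^{j-1})\Big).\qquad\square
$$

The lower bounds use Assouad's method [11]. Fix a smooth $\varphi:\mathbb R^d\to[0,1]$, equal to $1$ on $[0,1]^d$ and supported in $(-1,2)^d$. For $z\in\mathbb Z^d$, put $Q_z=h(z+[0,1]^d)$. Given a coset of $3\mathbb Z^d$, let $\Lambda$ be the set of its elements $z$ for which $Q_z$ meets $[0,1]^d$, and define
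$$
\psi_\sigma(x)=\sum_{z\in\Lambda}\sigma_z\,\varphi(x/h-z),\qquad\sigma\in\{\pm1\}^\Lambda .
$$
The summands have disjoint supports. Hence $|\psi_\sigma|\le1$, $\psi_\sigma=\sigma_z$ on $Q_z$, and by scaling
$$
\|t\psi_\sigma\|_\beta\lesssim1,\qquad|\nabla(t\psi_\sigma)|\lesssim h^{\beta-1}. \tag{5}
$$

Let $g=g_n$ satisfy $\|g\|_\beta\lesssim1$. The cubes of the $3^d$ cosets cover $[0,1]^d$, so we can choose the coset such that
$$
S=\{|g|\le t\}\cap\bigcup_{z\in\Lambda}Q_z\qquad\text{has}\qquad\mu(S)\ge3^{-d}\mu\{|g|\le t\}.
$$
We consider the regression functions
$$
\eta_{\zeta,\sigma}=a\,(g+t\zeta+3t\psi_\sigma),\qquad\zeta\in[-1,1].
$$

**Lemma 2.** *If the constant $a>0$ is small enough, then $|\eta_{\zeta,\sigma}|\le1/2$, $\|\eta_{\zeta,\sigma}\|_\beta\le L$, and $|\eta_{\zeta,\sigma}|\ge at$ on $S$. Moreover, for every learning rule and every $\zeta$, the quantity*
$$
\operatorname{err}(\zeta,\sigma)=\mathbb E_{\eta_{\zeta,\sigma}}\,\mu\{x\in S:\widehat c(x)\ne\operatorname{sign}\eta_{\zeta,\sigma}(x)\}
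$$
*has average at least $\mu(S)/4$ over uniform $\sigma$.*

*Proof.* The first two bounds follow from (5). On $S\cap Q_z$ we have $|g+t\zeta|\le2t$, so $\eta_{\zeta,\sigma}$ has sign $\sigma_z$ and modulus at least $at$.

Flipping $\sigma_z$ changes the regression function from $\eta$ to $\eta'$, where $|\eta-\eta'|\le6at$ and $\eta=\eta'$ outside a cube of side $3h$. Bounding the Kullback–Leibler divergence of one observation by the $\chi^2$ divergence, the divergence between the two laws of the sample is at most
$$
n\int\frac{(\eta-\eta')^2}{1-\eta'^2}\,d\mu\lesssim a^2nt^2h^d=a^2 .
$$
For small $a$, Pinsker's inequality bounds the total variation distance by $1/2$. Any guess of $\sigma_z$ is then wrong with probability at least $1/4$, on average over $\sigma$. Apply this to the guess $\widehat c(x)$ for $x\in S\cap Q_z$, and integrate over $S$. $\square$

The functions $\eta_{\zeta,\sigma}$ may violate (2) at levels below $t$. Since the design is fixed, we cannot repair this by removing points from the support. The shift $\zeta$ does it instead.

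**Lemma 3.** *Let $\alpha<1$, let $H$ be a set with $\mu(H)\lesssim t^\alpha$, and let $f$ be measurable. If $\zeta$ is uniform on $[-1,1]$, then with probability at least $7/8$,*
$$
\mu\{x\in H:|f(x)+t\zeta|\le s\}\lesssim s^\alpha\qquad\text{for all }s>0,
$$
*with a constant independent of $f$.*

*Proof.* For $s\ge t$ the bound is immediate. Let $s_j=2^{-j}t$ and
$$
Z=\sum_{j\ge0}s_j^{-\alpha}\,\mu\{x\in H:|f(x)+t\zeta|\le s_j\}.
$$
For each $x$, the event $|f(x)+t\zeta|\le s_j$ has probability at most $2^{-j}$. Thus
$$
\mathbb EZ\le t^{-\alpha}\mu(H)\sum_{j\ge0}2^{-j(1-\alpha)}\le C .
$$
By Markov's inequality, $Z\le8C$ with probability at least $7/8$. On this event, the measure in the statement is at most $8C(2s)^\alpha$ for all $s\le t$. $\square$

We call a sequence $g=g_n$ a *witness of weight* $w=w_n$ if
$$
\|g\|_\beta\lesssim1,\qquad\mu\{|g|\le s\}\lesssim s^\alpha\ \text{ for all }s\ge t,\qquad\mu\{|g|\le t\}\gtrsim w .
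$$
A witness need not obey the margin condition below the level $t$.

**Proposition 4.** *Let $\mu$ be regular and $\alpha<1$. If there is a witness of weight $w$, then $\mathcal R_n(\mu)\gtrsim tw$.*

*Proof.* Draw $\zeta$ and $\sigma$ independently and uniformly, and put $f=g+t\zeta+3t\psi_\sigma$, so that $|f-g|\le4t$. For $s\ge t$,
$$
\mu\{|f|\le s\}\le\mu\{|g|\le5s\}\lesssim s^\alpha .
$$
For $s\le t$, the set $\{|f|\le s\}$ lies in $H=\{|g|\le5t\}$, and Lemma 3 applies for each $\sigma$. Hence, if $M$ is large enough, $\eta_{\zeta,\sigma}\in\mathcal F$ with probability at least $7/8$.

Since $\operatorname{err}\le\mu(S)$, Lemma 2 gives
$$
\mathbb E_{\zeta,\sigma}\big[\operatorname{err}(\zeta,\sigma)\,\mathbb 1\{\eta_{\zeta,\sigma}\in\mathcal F\}\big]\ge\mu(S)/4-\mu(S)/8 .
$$
So every rule has expected excess risk at least $at\mu(S)/8$ for some element of $\mathcal F$. $\square$

### 3.2 Construction of witnesses

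All witnesses below are implicitly multiplied by a fixed smooth cutoff equal to $1$ near $[0,1]^d$. The first ones do not depend on the shape of the support.

**Lemma 5.** *Let $\mu$ be regular. In each row of the table, a translate of $g$ is a witness of the stated weight.*

| | Range | $g$ | Weight |
|---|---|---|---|
| (a) | $\alpha=1$ | $x_1$ | $t$ |
| (b) | $d=1$, $\alpha\le1/\beta$ | $\lvert x\rvert^{1/\alpha}$ | $t^\alpha$ |
| (c) | $d=1$, $\alpha<1$ | $x^{\lfloor1/\alpha\rfloor}$ | $t^{1/\lfloor1/\alpha\rfloor}$ |
| (d) | $d=2$, $1/2<\alpha<1$, $\alpha\le1/2+1/\beta$ | $x_1^2+\lvert x_2\rvert^{1/(\alpha-1/2)}$ | $t^\alpha$ |
| (e) | $d=2$, $\alpha\le5/6$ | $x_1^2+x_2^3$ | $t^{5/6}$ |
| (f) | $d=2$, $\alpha<1$ | $x_1x_2$ | $t\log n$ |
| (g) | $d\ge4$, $\alpha<1$ | $(x_1^2+\dots+x_4^2-\varepsilon)^m$ | $t^\alpha$ |

*In (g), $m=\lceil1/\alpha\rceil$ and $\varepsilon=\frac12t^{\alpha-1/m}$.*

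*Proof.* The Hölder norms are bounded, because the powers in (b) and (d) are at least $\beta$. Consider the translates $g(\cdot-x_0)$ with $x_0\in[-1,2]^d$. The density of $\mu$ is bounded, so
$$
\mu\{|g(\cdot-x_0)|\le s\}\lesssim\big|\{|g|\le s\}\cap[-2,2]^d\big| .
$$
By Fubini's theorem, the average of $\mu\{|g(\cdot-x_0)|\le t\}$ over $x_0$ is at least
$$
3^{-d}\big|\{|g|\le t\}\cap[-1,1]^d\big| .
$$
It therefore suffices to compute Lebesgue measures.

In (a)–(e) they follow by rescaling the coordinates. For (e), note that $\{|x_1^2+x_2^3|\le1\}$ has finite area, since its slices have length $O((1+|x_2|)^{-3/2})$. In (f), direct integration gives an area of order $s\log(1/s)$ for small $s$, which is $O(s^\alpha)$.

In (g), put $q=m\alpha\in[1,2)$ and $\rho=t^{1/m}$, so that $\varepsilon=\rho^{q-1}/2$. The shell $\{|x_1^2+\dots+x_4^2-\varepsilon|\le r\}\subset\mathbb R^4$ has volume of order $r(\varepsilon+r)$. This is $\lesssim r^q$ for $\rho\le r\le1$. For $r=\rho$ it is $\gtrsim\rho^q$, and the shell lies in the unit ball. Setting $s=r^m$ gives the claim. $\square$

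In dimensions two and three we also use slabs close to a tip.

**Lemma 6.** *Let $\mu$ be convex, $d\ge2$, $\alpha<1$ and $m=\lceil1/\alpha\rceil$. If $K$ has a tip of order $p>1$ with $p\ge m\alpha$, then there is a witness of weight $t^\alpha$.*

*Proof.* Let $\ell$ define the tip, with $|\nabla\ell|=1$, and let $A(y)$ be the $(d-1)$-dimensional volume of $K\cap\{\ell=y\}$. By Brunn's theorem, $A^{1/(d-1)}$ is concave on its support. Since $p>1$, we have $A(0+)=0$. It follows that $A$ is positive, continuous and nondecreasing on some $(0,y_0]$, and that $A(y)/y^{d-1}$ is nonincreasing.

Put $q=m\alpha\ge1$ and $\rho=t^{1/m}$. Choose $\varepsilon\in(0,y_0/2]$ with
$$
A(\varepsilon)=A(y_0/2)\,\rho^{q-1},
$$
and let $V(r)=|K\cap\{|\ell-\varepsilon|\le r\}|$.

Suppose $\rho\le r\le1$. If $r\ge\varepsilon$, the slab lies in $\{\ell\le2r\}$, so $V(r)\lesssim r^p\le r^q$. If $r<\varepsilon$, we use $A\le2^{d-1}A(\varepsilon)$ on $(0,2\varepsilon]$ to get $V(r)\lesssim r\rho^{q-1}\le r^q$. Finally, $V(\rho)\ge\rho A(\varepsilon)\gtrsim\rho^q$ once $\rho\le y_0/2$. Thus $g=(\ell-\varepsilon)^m$ is a witness of weight $\rho^q=t^\alpha$. $\square$

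### 3.3 Self-improvement of the margin condition

In this subsection $\mu$ is convex. We begin with a variant of [1, Proposition 3.4].

**Lemma 7.** *If $\alpha>1$ and $\eta\in\mathcal F$, then $\eta>0$ almost surely, or $\eta<0$ almost surely, or $\eta=0$ almost surely.*

*Proof.* By symmetry, it is enough to show that $\{\eta>0\}$ and $\{\eta\le0\}$ cannot both have positive mass. If they do, then $\eta\ge c>0$ on some ball $B(x,r)\subset K$, and $E=K\cap\{\eta\le0\}\cap B(x',r)$ has positive volume for some $x'$.

For $y\in E$, the segment from $y$ to $y+x-x'$ lies in $K$, and along it $\eta$ passes from at most $0$ to at least $c$. As $\eta$ is Lipschitz, for $s<c$ the segment meets $\{0<\eta\le s\}$ in length $\gtrsim s$. These segments are parallel, so Fubini's theorem gives $\mu\{0<\eta\le s\}\ge c's$ for some $c'>0$ depending on $\eta$. This contradicts (2) as $s\to0$. $\square$

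For $\alpha\le1$ we argue locally. Let $\mathcal F_0=\{\eta\in\mathcal F:\mu\{\eta=0\}=0\}$, with the topology of $C^k$ convergence on compact sets. For $W$ as in Proposition 1, call $(\eta_0,x_0)\in\mathcal F_0\times K$ *$W$-stable* if there are neighborhoods $N$ of $\eta_0$ and $U$ of $x_0$, and a constant $C$, such that
$$
|\{x\in U:|\eta(x)|\le s\}|\le CW(s)\qquad\text{for all }\eta\in N,\ 0<s\le1 .
$$

**Lemma 8.** *If $\alpha\beta>d$ and every pair in $\mathcal F_0\times K$ is $W$-stable, then (4) holds.*

*Proof.* We first show that each $\eta\in\mathcal F\setminus\mathcal F_0$ vanishes almost surely. Otherwise $\{\eta=0\}$ and $\{\eta\ne0\}$ have Lebesgue density points $x,x'$ in the interior of $K$. For small $r$, slide a ball of radius $r$ from $x$ to $x'$. By continuity, we find a ball $B\subset K$ on exactly half of which $\eta$ vanishes.

The Taylor polynomial $P$ of degree $k$ at the center of $B$ satisfies $|\eta-P|\lesssim r^\beta$ on $B$. Hence $|P|\lesssim r^\beta$ on half of $B$. By the Remez inequality [2], the supremum of $|P|$ on a ball is at most $C(d,k)$ times its supremum on any subset of half the volume. So $|\eta|\lesssim r^\beta$ on $B$. Applying (2) to the half where $\eta\neq0$ gives $r^d\lesssim r^{\alpha\beta}$, which fails as $r\to0$.

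It remains to treat $\mathcal F_0$. Condition (2) together with $\mu\{\eta=0\}=0$ is equivalent to $\mu\{|\eta|<s\}\le Ms^\alpha$ for all $s>0$. By Fatou's lemma, this condition is preserved under pointwise limits. The Arzelà–Ascoli theorem then shows that $\mathcal F_0$ is compact. Cover $\mathcal F_0\times K$ by finitely many of the sets $N\times U$, and add the corresponding bounds. $\square$

We will use van der Corput's sublevel estimate [3]: if $f$ is $C^j$ on an interval, $j\ge1$, and $|f^{(j)}|\ge c>0$ there, then
$$
|\{|f|\le s\}|\le C_j(s/c)^{1/j}. \tag{6}
$$
In the rest of this subsection, local constants may depend on $(\eta_0,x_0)$.

**Proposition 9.** *If $d=1$ and $1/\beta<\alpha\le1$, then (4) holds with $W(s)=s^{1/m}$, where $m=\lfloor1/\alpha\rfloor$.*

*Proof.* Note that $m\le k$, and fix $(\eta_0,x_0)\in\mathcal F_0\times K$. Suppose $\eta_0^{(j)}(x_0)=0$ for all $0\le j\le m$. Then $|\eta_0|\lesssim r^\gamma$ on $B(x_0,r)$, with $\gamma=\min\{\beta,m+1\}>1/\alpha$. The margin condition gives $r\lesssim r^{\alpha\gamma}$, which fails as $r\to0$.

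Thus $\eta_0^{(j)}(x_0)\ne0$ for some $j\le m$, and $|\eta^{(j)}(x)|$ is bounded below for $(\eta,x)$ near $(\eta_0,x_0)$. The pair is $W$-stable, trivially if $j=0$ and by (6) otherwise. Lemma 8 concludes the proof. $\square$

In the plane, the absence of a sharp tip limits how flat a zero can be, even on the boundary.

**Lemma 10.** *Let $d=2$, and suppose $K$ has no tip of order $2\alpha$. Let $(u,v)$ be orthonormal coordinates centered at $x_0\in K$. If $\eta_0\in\mathcal F_0$ satisfies $|\eta_0|\lesssim u^2+|v|^\gamma$ near $x_0$ for some $\gamma>2$, then $\alpha\le1/2+1/\gamma$.*

*Proof.* A tip of order $3/2$ always exists, so $\alpha>3/4$. For small $\rho$, put $r=\rho^{2/\gamma}\ge\rho$ and
$$
K_\rho=K\cap\{|u|\le\rho\},\qquad R_\rho=K_\rho\cap\{|v|\le r\}.
$$
On $R_\rho$ we have $|\eta_0|\lesssim\rho^2$, and so $|R_\rho|\lesssim\rho^{2\alpha}$.

Suppose $R_\rho=K_\rho$ for all small $\rho$. Then $|K_\rho|\lesssim\rho^{2\alpha}=o(\rho)$, so the line $\{u=0\}$ misses the interior of $K$. One of $\pm u$ then defines a tip of order $2\alpha$, which is excluded.

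Hence, for arbitrarily small $\rho$, the set $K_\rho$ has a point with $|v|>r$. By convexity, $R_\rho$ has a point with $|v|=r$. Contracting $K$ towards $x_0$, we also find a disc of radius $\asymp\rho$ inside $K\cap B(x_0,\rho/2)\subset R_\rho$. The convex hull of this disc and that point has area $\gtrsim\rho r$. Therefore $\rho^{1+2/\gamma}\lesssim\rho^{2\alpha}$ along a sequence $\rho\to0$, which is the claim. $\square$

**Proposition 11.** *Let $d=2$ and $1/2+1/\beta<\alpha<1$, and suppose $K$ has no tip of order $2\alpha$. Then (4) holds with*
$$
W(s)=\begin{cases}s^{5/6}&\text{if }\alpha\le5/6,\\ s\log(e+1/s)&\text{if }\alpha>5/6.\end{cases}
$$

*Proof.* The assumptions give $\alpha>3/4$, $\beta>2$ and $\alpha\beta>2$. By Lemma 8, it suffices to prove that each pair $(\eta_0,x_0)\in\mathcal F_0\times K$ is $W$-stable. This is clear if $\eta_0(x_0)\ne0$. If $\nabla\eta_0(x_0)\ne0$, it follows by applying (6) with $j=1$ on parallel lines. Assume that both vanish, and take orthonormal coordinates $(u,v)$ at $x_0$ that diagonalize the Hessian of $\eta_0$.

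*Step 1: the possible singularities.* If the Hessian is nonsingular, set $j=2$.

Otherwise, label the coordinates so that $\partial_v^2\eta_0(x_0)=0$. Taylor's formula gives $|\eta_0|\lesssim u^2+|v|^{\min\{\beta,3\}}$. Since $\alpha>1/2+1/\beta$, Lemma 10 forces $\beta>3$ and $\alpha\le5/6$.

We must then have $\partial_u^2\eta_0(x_0)\ne0$. If not, $|\eta_0|\lesssim r^3$ on $B(x_0,r)$, so $r^2\lesssim r^{3\alpha}$ and $\alpha\le2/3$. We must also have $\partial_v^3\eta_0(x_0)\ne0$. If not, Taylor's formula and $2|u|v^2\le u^2+v^4$ give
$$
|\eta_0|\lesssim u^2+|v|^{\min\{\beta,4\}},
$$
and Lemma 10 yields $\alpha\le\max\{3/4,\,1/2+1/\beta\}$. In this singular case, set $j=3$.

In both cases $j\le k$, and $\partial_u^2\eta_0(x_0)$ and $\partial_v^j\eta_0(x_0)$ are nonzero. The case $j=3$ occurs only if $\alpha\le5/6$. After a change of sign, we may assume $\partial_u^2\eta_0(x_0)>0$.

*Step 2: reduction to one variable.* For $\eta$ near $\eta_0$, consider the vector field $\tau=(-\eta_{uv}/\eta_{uu},\,1)$. The quantity $D^j\eta(x)[\tau,\dots,\tau]$ is continuous in $(\eta,x)$, and equals $\partial_v^j\eta_0(x_0)$ at $(\eta_0,x_0)$. Choose successively a small interval $I$ around $0$, a smaller interval $J$ around $0$, and a neighborhood $N$ of $\eta_0$. We can arrange that every $\eta\in N$ satisfies
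$$
\eta_{uu}\asymp1,\qquad|D^j\eta[\tau,\dots,\tau]|\gtrsim1\qquad\text{on }I\times J,
$$
and that $\eta_u(\cdot,v)$ has opposite signs at the endpoints of $I$ for every $v\in J$.

Let $\xi(v)\in I$ be the unique zero of $\eta_u(\cdot,v)$, and put $b(v)=\eta(\xi(v),v)$. By the implicit function theorem, $\xi$ is $C^{k-1}$ and $(\xi',1)=\tau$ along the curve $u=\xi(v)$. On this curve $D^2\eta[\tau,(1,0)]=0$. Differentiating, we obtain
$$
b'=\eta_v,\qquad b''=D^2\eta[\tau,\tau],\qquad\text{and, if }j=3,\quad b'''=D^3\eta[\tau,\tau,\tau].
$$
Hence $|b^{(j)}|\gtrsim1$ on $J$, and (6) gives
$$
|\{v\in J:|b(v)|\le r\}|\lesssim r^{1/j}. \tag{7}
$$

*Step 3: integration over slices.* On $I\times J$ we have $\eta-b\asymp(u-\xi)^2$ and $|\eta_u|\gtrsim|u-\xi|$. Consider the slice $\{u\in I:|\eta(u,v)|\le s\}$.

If $|b(v)|\le2s$, its length is $\lesssim\sqrt s$. If $|b(v)|>2s$, then $|\eta-b|\ge|b|/2$ on the slice, so $|\eta_u|\gtrsim\sqrt{|b|}$ there. By convexity in $u$, the slice consists of at most two intervals, and its length is $\lesssim s/\sqrt{|b|}$.

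Splitting $J$ according to the dyadic size of $|b|\le1$ and using (7), we get
$$
|\{x\in I\times J:|\eta(x)|\le s\}|\lesssim\int_J\frac{s\,dv}{\sqrt{s+|b(v)|}}\lesssim\sum_{i=0}^{\lceil\log_2(1/s)\rceil}s\,(2^is)^{1/j-1/2}.
$$
The sum is $\lesssim s\log(e+1/s)$ if $j=2$, and $\lesssim s^{5/6}$ if $j=3$. By Step 1, it is $\lesssim W(s)$ in every case that can occur. $\square$

### 3.4 Main results

Recall that $\beta>1$, that $t=n^{-\beta/(2\beta+d)}$, and that $M$ is sufficiently large.

**Convex designs.** The first theorem gives the rate for every convex design and every margin exponent.

**Theorem 12.** *Let $\mu$ be a convex design with support $K$. If $\alpha>1$, then $\mathcal R_n(\mu)=e^{-\Theta(n)}$. If $0<\alpha\le1$, then*
$$
\mathcal R_n(\mu)\asymp t^{1+\alpha},
$$
*except in the following two cases.*

*(i) If $d=1$ and $\alpha>1/\beta$, then $\mathcal R_n(\mu)\asymp t^{1+1/\lfloor1/\alpha\rfloor}$.*

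*(ii) If $d=2$, $1/2+1/\beta<\alpha<1$, and $K$ has no tip of order $2\alpha$, then*
$$
\mathcal R_n(\mu)\asymp\begin{cases}t^{11/6}&\text{if }\alpha\le5/6,\\ t^2\log n&\text{if }\alpha>5/6.\end{cases}
$$

*Proof.* Let $\alpha>1$. As in [13], it is enough to estimate a function that has the sign of $\eta$ and a hard margin, however far it is from $\eta$. Here the constant $\mathbb EY$ will do. If $\eta=0$ almost surely, every classifier is optimal. Otherwise, by Lemma 7, $\eta$ has almost surely the sign of $\mathbb EY$. With $\delta=(2M)^{-1/\alpha}$, condition (2) gives $|\mathbb EY|\ge\delta/2$. By Hoeffding's inequality, the majority label is a Bayes classifier except with probability $\exp(-n\delta^2/8)$.

Conversely, let $a=\min\{L,1/2\}$. The constants $\pm a$ belong to $\mathcal F$ when $M\ge a^{-\alpha}$. Under either of them, all labels equal $+1$ with probability at least $4^{-n}$, independently of the inputs. The two excess risks of any classifier add up to $a$, so $\mathcal R_n(\mu)\ge a4^{-n}/2$.

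Now let $\alpha\le1$. The upper bounds follow from Proposition 1, combined with (2), Proposition 9 or Proposition 11.

For the lower bound at $\alpha=1$, take $g$ from Lemma 5(a) and $\zeta=0$. By (5), $\partial_1\eta_{0,\sigma}\ge a/2$ on $[0,1]^d$ for large $n$, so every $\eta_{0,\sigma}$ satisfies (2). Lemma 2 gives $\mathcal R_n(\mu)\gtrsim t^2$.

For $\alpha<1$, we apply Proposition 4 with the following witnesses. Write $m=\lceil1/\alpha\rceil$, so that $m\alpha<1+\alpha$.

- If $d=1$, use Lemma 5(c) in case (i), and Lemma 5(b) otherwise.
- If $d\ge3$, then $K$ has a tip of order $2>m\alpha$, and Lemma 6 applies.
- If $d=2$ and $\alpha\le3/4$, then $m\alpha\le3/2$, since either $m=2$ or $\alpha<1/2$. Lemma 6 applies with $p=3/2$.
- If $d=2$ and $\alpha>3/4$, then $m=2$. Use Lemma 6 if $K$ has a tip of order $2\alpha$, and Lemma 5(d) if $\alpha\le1/2+1/\beta$. What remains is case (ii), which is covered by Lemma 5(e) and (f). $\square$

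**General designs.** In higher dimension, convexity is not needed.

**Theorem 13.** *If $d\ge4$ and $0<\alpha\le1$, then $\mathcal R_n(\mu)\asymp t^{1+\alpha}$ for every regular design $\mu$.*

*Proof.* The upper bound is Proposition 1. For $\alpha<1$, the lower bound follows from Proposition 4 and Lemma 5(g). The argument given above for $\alpha=1$ does not use convexity. $\square$

**Several classes.** Suppose now that $Y$ takes a fixed number $T\ge3$ of values, with conditional probabilities $p_1,\dots,p_T$. Let $\Delta(x)$ be the gap between the two largest of them. Define the minimax excess risk over all distributions with design $\mu$ such that
$$
\|p_y\|_\beta\le L\ \text{ for all }y,\qquad\mu\{\Delta\le s\}\le Ms^\alpha\ \text{ for all }s>0 .
$$

**Theorem 14.** *If $T\ge3$, $L\ge1$ and $0<\alpha<1$, the minimax excess risk has order $t^{1+\alpha}$ for every regular design in every dimension.*

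*Proof.* Estimate each $p_y$ as in (3), and predict the class with the largest estimate. Let $\Delta_y=\max_ip_i-p_y$. A class $y$ with $\Delta_y(x)>0$ is predicted at $x$ only if some estimate has error at least $\Delta_y(x)/2$. Since $\{0<\Delta_y\le s\}\subset\{\Delta\le s\}$, the proof of Proposition 1 applies to each $\Delta_y$. Summing over $y$ gives the upper bound.

For the lower bound, choose $w$ so that $H=\{x_1\le w\}$ has mass $t^\alpha$, and let $\ell=x_1-w$, with the usual cutoff. Choose the coset so that $S=H\cap\bigcup_{z\in\Lambda}Q_z$ has mass at least $3^{-d}t^\alpha$. With $f=t\zeta+3t\psi_\sigma$, put
$$
p_1=\tfrac13-a\ell+af,\qquad p_2=\tfrac13-a\ell-af,\qquad p_3=\tfrac13+2a\ell,
$$
and $p_y=0$ for $y>3$. For small $a$, the first three functions take values in $[1/4,1/2]$ and have Hölder norm at most $1$.

Suppose $\Delta(x)\le as$ at a point of $[0,1]^d$. If class $3$ is among the top two, then $|3\ell\pm f|\le s$ for one of the two signs. Such points have mass $\lesssim s$, since $\partial_1(3\ell\pm f)\ge1$ by (5). Otherwise $p_3\le\min\{p_1,p_2\}$, so $x\in H$ and $|f(x)|\le s$. By Lemma 3, the margin condition therefore holds with probability at least $7/8$ over $(\zeta,\sigma)$.

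On $S\cap Q_z$, the best class is $1$ or $2$ according to $\sigma_z$, and it leads every other class by at least $2at$. Flipping $\sigma_z$ changes the law of the sample by a Kullback–Leibler divergence $\lesssim a^2nt^2h^d=a^2$. As in Lemma 2, for small $a$ every rule errs on at least a quarter of $S$ on average. Discarding the pairs $(\zeta,\sigma)$ that violate the margin condition loses at most $\mu(S)/8$. Some admissible distribution thus has expected excess risk at least $at\mu(S)/4\gtrsim t^{1+\alpha}$. $\square$

## 4 Examples

Take two classes, $d=2$ and $\beta\ge4$. A square has a tip of order $2$, while a disc has none of order above $3/2$. Theorem 12 gives the following orders for the minimax risk.

| Margin exponent | Square | Disc |
|---|---|---|
| $0<\alpha\le3/4$ | $t^{1+\alpha}$ | $t^{1+\alpha}$ |
| $3/4<\alpha\le5/6$ | $t^{1+\alpha}$ | $t^{11/6}$ |
| $5/6<\alpha<1$ | $t^{1+\alpha}$ | $t^2\log n$ |
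| $\alpha=1$ | $t^2$ | $t^2$ |
| $\alpha>1$ | $e^{-\Theta(n)}$ | $e^{-\Theta(n)}$ |

For $\beta=4$ we have $t=n^{-2/5}$, and $\alpha=7/8$ gives the rates quoted in the introduction. In the second and third rows, the hard regression functions on the square nearly vanish along a short chord cutting off a corner. On the disc, they are perturbations of a function whose zero set has a cusp (second row) or a crossing (third row). By Theorem 14, adding a third class on the disc restores the rate $t^{1+\alpha}$ in both rows.

There are also intermediate shapes. Suppose $K$ coincides with $\{u\ge|v|^\theta\}$ near one boundary point, with $1<\theta\le2$, and has a $C^2$ boundary elsewhere. Caps of height $s$ have area of order $s^{1+1/\theta}$ at that point. At any other boundary point they have area at least of order $s^{3/2}$, because $K$ contains a tangent disc. The exceptional range in Theorem 12(ii) is therefore exactly
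$$
\frac12+\max\Big\{\frac1{2\theta},\frac1\beta\Big\}<\alpha<1 .
$$

## 5 Conclusions

We have found the minimax rate of smooth binary classification for each convex design. In the plane, smoothness, margin exponent and dimension do not determine it: one must also know how sharp the sharpest tip of the support is. All the polynomial rates are attained by the local polynomial classifier of [1], which uses neither $\alpha$ nor $\mu$. In these cases the design can change the exponent, but knowing the design does not improve it.

For two classes, we have not determined the rate for nonconvex supports when $d\le3$ or $\alpha>1$. Surfaces without boundary are another open case. Tips are not available there, and we expect further singularities of plane curves, beyond the cusp and the crossing, to appear in the exponents.

## References

[1] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics* 35(2), 608–633, 2007.

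[2] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya* 7, 1973.

[3] A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. *Journal of the American Mathematical Society* 12, 1999.

[4] Y. Hu, N. Kallus and X. Mao. Smooth contextual bandits: bridging the parametric and non-differentiable regret regimes. arXiv:1909.02553.

[5] V. N. Karpushkin. A theorem concerning uniform estimates of oscillatory integrals when the phase is a function of two variables. *Journal of Soviet Mathematics* 35, 1986.

[6] V. Koltchinskii and O. Beznosova. Exponential convergence rates in classification. *COLT*, 2005.

[7] A. Locatelli, A. Carpentier and S. Kpotufe. Adaptivity to noise parameters in nonparametric active learning. *COLT*, 2017.

[8] E. Mammen and A. B. Tsybakov. Smooth discrimination analysis. *Annals of Statistics* 27(6), 1999.

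[9] D. H. Phong, E. M. Stein and J. A. Sturm. On the growth and stability of real-analytic functions. *American Journal of Mathematics* 121, 1999.

[10] P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. *COLT*, 2010.

[11] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[12] A. N. Varchenko. Newton polyhedra and estimation of oscillating integrals. *Functional Analysis and Its Applications* 10, 1976.

[13] S. Vigogna, G. Meanti, E. De Vito and L. Rosasco. Multiclass learning with margin: exponential rates with no bias-variance trade-off. arXiv:2202.01773.
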